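# The exact inertia threshold of a nested primal–dual FISTA-like scheme for composite convex optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The nested primal–dual scheme of Bonettini, Prato and Rebegoldi minimizes $f+g\circ A$, with $f,g$ convex and $\nabla f$ $L$-Lipschitz, by combining primal extrapolation with $K$ warm-started inner iterations. Its known convergence theory requires the extrapolation steps to be summable. For steplengths with $\alpha L\le 1$ and $\beta\|A\|^2\le 1$, we prove that a constant inertial parameter $\gamma\ge0$ gives convergence on all problems having a saddle point if and only if $\gamma\le (K+1)/(3K+1)$. Convergence of the iterates and an $O(1/N)$ ergodic rate hold for all parameter sequences of bounded variation in this range. They persist when summable extrapolation steps are added, so the original convergence theorem is a special case. For convergent parameters in the same range, the rate is linear if $f$ is strongly convex and $A$ has full row rank. Conversely, every bounded parameter sequence with lower limit above the threshold, including that of FISTA, produces unbounded iterates on some strongly convex quadratic problem.

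**Keywords** Primal–dual algorithms · Inertial techniques · Warm start · Lyapunov analysis · Convex optimization

## 1 Introduction

This paper is concerned with the problem

$$\min_{u\in\mathbb R^d}F(u)\equiv f(u)+g(Au),\tag{1}$$

in which $f$ is smooth and convex, $A\in\mathbb R^{d'\times d}$, and $g$ is convex and possibly nonsmooth. Image restoration with Total Variation regularization is a typical instance.

Inertial forward–backward methods such as FISTA [5] solve (1) through the recursion

$$\bar u_n=u_n+\gamma_n(u_n-u_{n-1}),\qquad u_{n+1}=\operatorname{prox}_{\alpha g\circ A}(\bar u_n-\alpha\nabla f(\bar u_n)).\tag{2}$$

The proximal point usually has to be approximated by an inner loop. One option is to solve the inner problems with increasing accuracy [17]. Another, analyzed by Chen and Loris [7] for $\gamma_n\equiv0$, is to run a fixed number $K$ of dual iterations and start each loop where the previous one ended. Bonettini, Prato and Rebegoldi [6] added extrapolation to this second method. Their main result [6, Theorem 2] gives convergence to a saddle point when

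$$\sum_{n=0}^\infty\gamma_n\|u_n-u_{n-1}\|<\infty.\tag{3}$$

Condition (3) involves the iterates, and is enforced by a safeguard that reduces $\gamma_n$ during the run. The later variable metric [1], preconditioned [2] and monotone operator [10] versions rely on the same kind of safeguard. Some restriction appears to be needed, since the experiments in [6] show the method failing with the FISTA parameters.

Conditions that can be checked in advance are known for other inertial methods. Alvarez and Attouch [3] allow nondecreasing parameters with supremum below $1/3$ in the proximal point method. Lorenz and Pock [12] extend this to forward–backward and primal–dual splitting, with a bound that falls from $1/3$ to $\sqrt5-2$ as the normalized steplength grows from $0$ to $1$. Their primal–dual method extrapolates both variables and has no inner loop. See also [19] for an inertial single-loop primal–dual fixed point method. With a different form of momentum, Condat, Sadiev and Richtárik [8] obtain accelerated rates when the dual problem is strongly convex. They also point to the rotation of primal–dual iterates as the obstacle to plain extrapolation. These results do not determine how much inertia the nested scheme tolerates.

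We show that the answer is

$$\gamma_*=\frac{K+1}{3K+1}.\tag{4}$$

This number is $1/2$ for $K=1$, is $3/7$ for $K=2$, and decreases to $1/3$. We leave the algorithm and the problem class of [6] unchanged, and allow all steplengths with $\alpha L\le1$ and $\beta\|A\|^2\le1$, which includes the range used there. The results are as follows.

- The iterates converge to a saddle point, with an $O(1/N)$ ergodic rate, if $\sum_n|\gamma_n-\theta_n|\,\|u_n-u_{n-1}\|<\infty$ for some sequence $\{\theta_n\}\subseteq[0,\gamma_*]$ of bounded variation (Theorems 1 and 2). Taking $\theta_n\equiv0$ gives (3). Taking $\theta_n=\gamma_n$ shows that monotone parameters in $[0,\gamma_*]$ need no safeguard.
- If $f$ is strongly convex and $A$ has full row rank, convergence is linear whenever $\gamma_{n+1}-\gamma_n\to0$ and $\limsup_n\gamma_n\le\gamma_*$ (Theorem 3). A linear rate with nonzero inertia was left open in [6, Remark 4].
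- For every bounded sequence with $\liminf_n\gamma_n>\gamma_*$, the method diverges on some strongly convex quadratic problem (Theorem 4). In particular, no fixed $K$ makes the FISTA parameters safe.
- An upper bound on $\gamma_n$ alone is not sufficient: arbitrarily small periodic parameters can cause divergence (Proposition 1).

Section 2 collects the tools and assumptions. Section 3 recalls the algorithm and proves the convergence results. Section 4 contains the counterexamples, and Section 5 concludes.

## 2 Preliminaries

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\|A\|$ for the spectral norm. For a symmetric positive semidefinite matrix $M$, we set $\langle v,w\rangle_M=\langle v,Mw\rangle$ and $\|v\|_M^2=\langle v,v\rangle_M$. The subdifferential, Fenchel conjugate and proximal operator of $\varphi$ are denoted by $\partial\varphi$, $\varphi^*$ and $\operatorname{prox}_\varphi$.

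### 2.1 Basic tools

If $\varphi$ is proper, convex and lower semicontinuous, then $v=\operatorname{prox}_\varphi(a)$ if and only if $a-v\in\partial\varphi(v)$. We need three further classical facts.

**Lemma 1** [15, Theorem 2.1.5]. *If $\phi:\mathbb R^d\to\mathbb R$ is convex with $1$-Lipschitz gradient, then for all $u,u'$*

$$\phi(u')\ge\phi(u)+\langle\nabla\phi(u),u'-u\rangle+\tfrac12\|\nabla\phi(u')-\nabla\phi(u)\|^2 .$$

**Lemma 2** [16]. *Suppose that nonnegative sequences satisfy $a_{n+1}\le(1+\zeta_n)a_n+\rho_n$, with $\sum_n\zeta_n<\infty$ and $\sum_n\rho_n<\infty$. Then $\{a_n\}$ converges.*

**Lemma 3.** *If a bounded sequence of vectors satisfies $z_{j+1}-2z_j+z_{j-1}\to0$, then $z_{j+1}-z_j\to0$.*

*Proof.* For each fixed $m\ge1$, we have $z_{j+m}-z_j=m(z_{j+1}-z_j)+o(1)$ as $j\to\infty$. Hence $\limsup_j\|z_{j+1}-z_j\|\le\frac2m\sup_j\|z_j\|$. Now let $m\to\infty$. □

### 2.2 Problem setting

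The hypotheses on the problem are those of [6].

**Assumption 1.**

(i) $f:\mathbb R^d\to\mathbb R$ is convex and has an $L$-Lipschitz gradient.

(ii) $g:\mathbb R^{d'}\to\mathbb R\cup\{\infty\}$ is proper, convex and lower semicontinuous.

(iii) The range of $A$ meets the relative interior of $\operatorname{dom}g$.

(iv) Problem (1) has a solution.

The primal–dual function associated with (1) is

$$\mathcal L(u,v)=f(u)+\langle Au,v\rangle-g^*(v).$$

A pair $(\hat u,\hat v)$ is a saddle point if $\mathcal L(\hat u,v)\le\mathcal L(\hat u,\hat v)\le\mathcal L(u,\hat v)$ for all $u,v$. For any $\alpha,\beta>0$, this is equivalent to

$$\nabla f(\hat u)+A^T\hat v=0,\qquad \hat v=\operatorname{prox}_{\beta\alpha^{-1}g^*}(\hat v+\beta\alpha^{-1}A\hat u).\tag{5}$$

Under Assumption 1, $\hat u$ solves (1) if and only if (5) holds for some $\hat v$ [6, Lemma 6]. We use (iii) and (iv) only to ensure that a saddle point exists.

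## 3 Algorithm and convergence analysis

The following is Algorithm 1 of [6]. We write $K$ for its parameter $k_{\max}$ and allow equality in the steplength bounds.

---

**Algorithm 1** Nested primal–dual FISTA-like algorithm

Choose $u_{-1}=u_0\in\mathbb R^d$, $v_0^0\in\mathbb R^{d'}$, an integer $K\ge1$, parameters $\gamma_n\ge0$, and $\alpha,\beta>0$ with

$$\alpha L\le1,\qquad\beta\|A\|^2\le1.\tag{6}$$

For $n=0,1,2,\dots$

STEP 1. Extrapolate: $\bar u_n=u_n+\gamma_n(u_n-u_{n-1})$.

STEP 2. Starting from $v_n^0$, compute alternately

$$u_n^k=\bar u_n-\alpha\nabla f(\bar u_n)-\alpha A^Tv_n^k,\qquad k=0,\dots,K,\tag{7}$$

$$v_n^{k+1}=\operatorname{prox}_{\beta\alpha^{-1}g^*}(v_n^k+\beta\alpha^{-1}Au_n^k),\qquad k=0,\dots,K-1.\tag{8}$$

STEP 3. Set $u_{n+1}=\frac1K\sum_{k=1}^Ku_n^k$ and $v_{n+1}^0=v_n^K$.

---

Without inertia, this is the method of [7]. If in addition $K=1$, it is the method of Loris and Verhoeven [13], also known as PAPC [9].

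### 3.1 Convergence analysis

Assumption 1 and (6) hold throughout Section 3. Sums over $k$ and $i$ run from $1$ to $K$. We use the constants

$$\kappa=\frac1{2K},\qquad c=1+\kappa,\qquad\tau=c-\gamma_* .$$

From (4), or equivalently $\gamma_*=\frac13+\frac2{9K+3}$, we get

$$c(1-\gamma_*)=\frac{1+\gamma_*}2,\qquad\frac13<\gamma_*\le\frac12,\qquad\tau\ge\frac23 .\tag{9}$$

Fix a saddle point $(\hat u,\hat v)$ and define

$$\phi(u)=\alpha\big(\mathcal L(u,\hat v)-\mathcal L(\hat u,\hat v)\big),\qquad\psi(v)=\alpha\big(\mathcal L(\hat u,\hat v)-\mathcal L(\hat u,v)\big).$$

Both functions are convex and nonnegative, and $\phi(\hat u)=\psi(\hat v)=0$. By (6), $\nabla\phi$ is $1$-Lipschitz and the matrix $M=\frac{\alpha^2}\beta(I-\beta AA^T)$ is positive semidefinite. Note that

$$\tfrac{\alpha^2}\beta\|w\|^2=\|w\|_M^2+\|\alpha A^Tw\|^2 .\tag{10}$$

For the primal iterates we set

$$x_n=u_n-\hat u,\quad s_n=u_n-u_{n-1},\quad G_n=\nabla\phi(\bar u_n),\quad b_n=\gamma_ns_n-G_n,\quad y_n=x_n+b_n .$$

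For the dual iterates we set

$$w_n^k=v_n^k-\hat v,\quad\delta_n^k=v_n^k-v_n^{k-1},\quad p_n^k=\alpha A^Tw_n^k,\quad p_n=\frac1K\sum_kp_n^k,\quad r_n^k=p_n^k-p_n .$$

Then $y_n=\bar u_n-\hat u-G_n$, and (7) reads $u_n^k-\hat u=y_n-p_n^k$. Averaging over $k$ gives

$$p_n=y_n-x_{n+1}=b_n-s_{n+1},\qquad u_n^k-\hat u=x_{n+1}-r_n^k,\qquad\sum_kr_n^k=0 .\tag{11}$$

For $k=1,\dots,K$, step (8) means that $-\frac\alpha\beta\delta_n^k+Au_n^{k-1}\in\partial g^*(v_n^k)$. Since $u_n^{k-1}=u_n^k+\alpha A^T\delta_n^k$, we obtain

$$\xi_n^k:=-M\delta_n^k+\alpha A(x_{n+1}-r_n^k)\in\partial\psi(v_n^k).\tag{12}$$

The plan is to bound the single quantity $\langle x_n+cs_{n+1},p_n\rangle$ from below using the inner loop, and from above using the extrapolated gradient step. For the inner loop, define

$$\Psi_n=\frac1K\sum_k\psi(v_n^k),\qquad X_n=\frac1K\sum_k\langle\xi_n^k,w_n^k\rangle,\qquad R_n=\frac1K\sum_k\|r_n^k\|^2,$$

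$$S_n=\sum_k(K+k-1)\|\delta_n^k\|_M^2,\qquad W_{n+1}=\kappa\Big(\|w_{n+1}^0\|_M^2+\langle x_{n+1},p_n\rangle+\kappa S_n\Big).$$

By (12), $X_n\ge\Psi_n\ge0$. For $n\ge1$, we use the convention $\delta_{n-1}^{K+k}=\delta_n^k$ and put

$$J_n=\sum_k\sum_i\|\delta_{n-1}^{k+i}-\delta_{n-1}^k\|_M^2 .$$

**Lemma 4.** *The iterates of Algorithm 1 have the following properties.*

(i) *For $n\ge0$, $\;W_{n+1}\ge\kappa\big(R_n+\frac12\|w_{n+1}^0\|_M^2\big)$.*

(ii) *For $n\ge1$,*

$$W_{n+1}-W_n+\tfrac12(X_n+R_n)+\kappa^2J_n\le\langle x_n+cs_{n+1},p_n\rangle .\tag{13}$$

*Proof.* Insert (12) in the definition of $X_n$. Using (11) and $2\langle\delta_n^k,w_n^k\rangle_M=\|w_n^k\|_M^2-\|w_n^{k-1}\|_M^2+\|\delta_n^k\|_M^2$, we find

$$X_n+R_n=\langle x_{n+1},p_n\rangle+\kappa\Big(\|w_n^0\|_M^2-\|w_{n+1}^0\|_M^2-\sum_k\|\delta_n^k\|_M^2\Big).\tag{14}$$

(i) Let $w=w_{n+1}^0$ and $e=\sum_k\delta_n^k$, so that $w_n^0=w-e$. By the Cauchy–Schwarz inequality,

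$$S_n+\sum_k\|\delta_n^k\|_M^2\ge(K+1)\sum_k\|\delta_n^k\|_M^2\ge(1+2\kappa)\|e\|_M^2 .$$

We eliminate $\langle x_{n+1},p_n\rangle$ from $W_{n+1}$ by (14) and drop $X_n\ge0$. This gives

$$\frac{W_{n+1}}\kappa\ge R_n+\|w\|_M^2+2\kappa\langle w,e\rangle_M+2\kappa^2\|e\|_M^2=R_n+\tfrac12\|w\|_M^2+\tfrac12\|w+2\kappa e\|_M^2 .$$

(ii) Apply the subgradient inequality at $v_{n-1}^k$ with test point $v_n^k$, and average over $k$:

$$\Psi_{n-1}-\Psi_n\le\frac1K\sum_k\langle\delta_{n-1}^k,v_n^k-v_{n-1}^k\rangle_M+\frac1K\sum_k\langle x_n-r_{n-1}^k,\,p_{n-1}^k-p_n^k\rangle .\tag{15}$$

By (11), the second term on the right equals

$$\langle x_n,p_{n-1}-p_n\rangle-R_{n-1}+\frac1K\sum_k\langle r_{n-1}^k,r_n^k\rangle,$$

which is at most $\langle x_n,p_{n-1}-p_n\rangle+\frac12R_n$.

For the first term, the warm start gives $v_n^k-v_{n-1}^k=\sum_i\delta_{n-1}^{k+i}$. Therefore

$$\begin{aligned}2\sum_k\langle\delta_{n-1}^k,v_n^k-v_{n-1}^k\rangle_M&=\sum_k\sum_i\big(\|\delta_{n-1}^k\|_M^2+\|\delta_{n-1}^{k+i}\|_M^2\big)-J_n\\&=\sum_k(K+k-1)\|\delta_{n-1}^k\|_M^2+\sum_k(K-k+1)\|\delta_n^k\|_M^2-J_n\\&=S_{n-1}-S_n+2K\sum_k\|\delta_n^k\|_M^2-J_n .\end{aligned}$$

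Thus (15) implies

$$\Psi_{n-1}-\Psi_n\le\kappa(S_{n-1}-S_n-J_n)+\sum_k\|\delta_n^k\|_M^2+\langle x_n,p_{n-1}-p_n\rangle+\tfrac12R_n .$$

Multiply this by $\kappa$ and add (14). The terms $\sum_k\|\delta_n^k\|_M^2$ cancel, leaving

$$X_n+\kappa(\Psi_{n-1}-\Psi_n)+\big(1-\tfrac\kappa2\big)R_n+\kappa^2J_n\le W_n-W_{n+1}+\langle x_{n+1}+\kappa s_{n+1},p_n\rangle .$$

Finally, $x_{n+1}+\kappa s_{n+1}=x_n+cs_{n+1}$, $\Psi_{n-1}\ge0$, $\Psi_n\le X_n$ and $\kappa\le\frac12$. This proves (13). □

The upper bound rests on an algebraic lemma. For $\theta\in[0,\gamma_*]$, let $\lambda_\theta$ be the affine function of $\theta$ with $\lambda_0=c$ and $\lambda_{\gamma_*}=c/\gamma_*$. For $x,s,b,b'\in\mathbb R^d$, define

$$q_\theta(x,b)=\frac{1-\theta}2\|x\|^2+\langle x,b\rangle+\frac{\lambda_\theta}2\|b\|^2,$$

$$Q_\theta=q_\theta(x,b)-q_\theta(x+s,b')-\langle x+cs,\,b-s\rangle-\big\langle\theta s-b',\;x+s+b'+\tau(s+b'-b)\big\rangle .$$

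**Lemma 5.** *There exists $\eta>0$, depending only on $K$, such that for all $\theta\in[0,\gamma_*]$ and all $x,s,b,b'$,*

$$q_\theta(x,b)\ge\eta\big(\|x\|^2+\|b\|^2\big),\tag{16}$$

$$Q_\theta\ge\eta\big(\|b-\gamma_*s\|^2+\|b'-\gamma_*s\|^2+\|\theta s-b'\|^2\big).\tag{17}$$

*Proof.* For fixed vectors, the left-hand sides are affine in $\theta$ and the right-hand sides are convex in $\theta$. It is therefore enough to consider $\theta=0$ and $\theta=\gamma_*$.

At these two points, $(1-\theta)\lambda_\theta$ equals $c$ and $(1+\gamma_*)/(2\gamma_*)$ respectively. Both numbers exceed $1$, so $q_\theta$ is positive definite. This proves (16).

In $Q_\theta$, the terms containing $x$ add up to

$$\langle x,\;-(1-\theta)s+b-b'-(b-s)-(\theta s-b')\rangle=0 .$$

Write $\lambda=\lambda_\theta$ and $H=\theta s-b'$. Substituting $b'=\theta s-H$ and completing the square in $b$, we obtain

$$Q_\theta=\frac1{2\lambda}\|\lambda b-cs+\tau H\|^2+a_1\|s\|^2+a_2\langle s,H\rangle+a_3\|H\|^2,$$

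where

$$a_1=c-\frac{1+\theta}2-\frac{\lambda\theta^2}2-\frac{c^2}{2\lambda},\qquad a_2=\lambda\theta+\frac{c\tau}\lambda-\tau-\theta-\tau\theta,\qquad a_3=1-\frac\lambda2\Big(1-\frac\tau\lambda\Big)^2 .$$

For $\theta=0$, we have $a_1=\kappa/2$, $a_2=0$ and $a_3=1-\gamma_*^2/(2c)>0$. Thus $Q_0$ is positive definite in $(s,b,b')$, and (17) holds for small $\eta$.

For $\theta=\gamma_*$, relation (9) and the definition of $\tau$ give

$$a_1=c(1-\gamma_*)-\frac{1+\gamma_*}2=0,\qquad a_2=c-\tau-\gamma_*=0 .$$

Moreover $\lambda=\frac{1+\gamma_*}{2\gamma_*(1-\gamma_*)}\le3$, because $(3\gamma_*-1)(2\gamma_*-1)\le0$. As $\frac23\le\tau<\lambda$, it follows that

$$a_3\ge1-\tfrac32\big(1-\tfrac29\big)^2=\tfrac5{54}.$$

Hence $Q_{\gamma_*}=\frac1{2\lambda}\|\lambda(b-\gamma_*s)+\tau H\|^2+a_3\|H\|^2$ is positive definite in the pair $(b-\gamma_*s,H)$. Since $H=\gamma_*s-b'$, this proves (17). □

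We now combine the two lemmas. Let

$$\Phi_n=\phi(\bar u_n)-\tfrac12\|G_n\|^2,\qquad Y_n=\langle G_n,y_n\rangle .$$

Lemma 1, with $(u,u')$ equal to $(\hat u,\bar u_n)$, $(\bar u_n,\hat u)$ and $(\bar u_{n+1},\bar u_n)$ in turn, gives

$$0\le\Phi_n\le Y_n,\qquad\Phi_{n+1}-\Phi_n\le\langle G_{n+1},y_{n+1}-y_n\rangle .\tag{18}$$

Given any sequence $\{\theta_n\}\subseteq[0,\gamma_*]$, set $\epsilon_n=(\gamma_n-\theta_n)s_n$. For $n\ge1$, define the nonnegative quantities

$$E_n=q_{\theta_n}(x_n,b_n)+\tau\Phi_n+W_n,$$

$$\begin{aligned}D_n={}&\tfrac12(X_n+R_n)+\kappa^2J_n+Y_{n+1}\\&+\eta\big(\|b_n-\gamma_*s_{n+1}\|^2+\|b_{n+1}-\gamma_*s_{n+1}\|^2+\|G_{n+1}-\epsilon_{n+1}\|^2\big).\end{aligned}$$

**Lemma 6.** *There is a constant $C$, depending only on $K,\alpha,\beta$, such that for all $n\ge1$*

$$\|x_n\|^2+\|b_n\|^2\le CE_n,\qquad\|w_{n+1}^0\|^2\le C(E_n+E_{n+1}),\tag{19}$$

$$E_{n+1}+D_n\le\big(1+C|\theta_{n+1}-\theta_n|\big)E_n+C\|\epsilon_{n+1}\|\big(\sqrt{E_n}+\sqrt{E_{n+1}}\big).\tag{20}$$

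*Proof.* The first bound in (19) follows from (16) and $\Phi_n,W_n\ge0$. For the second, (11) gives $\alpha A^Tw_{n+1}^0=x_n+b_n-x_{n+1}+r_n^K$, where $\|r_n^K\|^2\le KR_n$. It remains to apply (10), Lemma 4(i) and the first bound.

Next, use (17) with $\theta=\theta_{n+1}$ and $(x,s,b,b')=(x_n,s_{n+1},b_n,b_{n+1})$. With this choice,

$$b-s=p_n,\quad\theta s-b'=G_{n+1}-\epsilon_{n+1},\quad x+s+b'=y_{n+1},\quad s+b'-b=y_{n+1}-y_n .$$

Thus (17) is an upper bound for $\langle x_n+cs_{n+1},p_n\rangle$. Combining it with (13) and (18) yields

$$E_{n+1}+D_n\le E_n+(q_{\theta_{n+1}}-q_{\theta_n})(x_n,b_n)+\langle\epsilon_{n+1},(1+\tau)y_{n+1}-\tau y_n\rangle .$$

Since $q_\theta$ is affine in $\theta$ and $y_n=x_n+b_n$, inequality (20) follows from (19) after enlarging $C$. □

**Remark 1.** Adding subgradient inequalities between different iterates to the usual comparison with a solution is the idea behind Zames–Falb multipliers [18], brought to the analysis of optimization methods in [11]. Lyapunov functions containing function values give tight steplength ranges for the Chambolle–Pock method in [4]. The step specific to the nested scheme is (15), which compares each dual iterate with the one computed exactly $K$ inner steps later, with weight $1/(2K)$. This weight determines $\gamma_*$ through (9).

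We can now prove the main theorem.

**Theorem 1.** *Let Assumption 1 and (6) hold. Suppose that there is a sequence $\{\theta_n\}\subseteq\big[0,\frac{K+1}{3K+1}\big]$ such that the iterates of Algorithm 1 satisfy*

$$\sum_{n=0}^\infty|\theta_{n+1}-\theta_n|<\infty,\qquad\sum_{n=0}^\infty|\gamma_n-\theta_n|\,\|u_n-u_{n-1}\|<\infty .\tag{21}$$

*Then:*

(i) *all iterates are bounded and, for every saddle point, $\{E_n\}$ converges and $\sum_nD_n<\infty$;*

(ii) *$u_n-u_{n-1}\to0$, and $v_n^k-v_n^{k-1}\to0$ for $k=1,\dots,K$;*

(iii) *$\{(u_n,v_n^0)\}$ converges to a saddle point of $\mathcal L$. In particular, $\{u_n\}$ converges to a solution of (1).*

*Proof.* (i) Put $\zeta_n=C|\theta_{n+1}-\theta_n|$ and $t_n=\sqrt{(1+\zeta_n)E_n}$. By (20),

$$E_{n+1}-t_n^2\le C\|\epsilon_{n+1}\|\big(t_n+\sqrt{E_{n+1}}\big).$$

Hence

$$\sqrt{E_{n+1}}\le t_n+C\|\epsilon_{n+1}\|\le(1+\zeta_n)\sqrt{E_n}+C\|\epsilon_{n+1}\| .$$

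By (21) and Lemma 2, $\{E_n\}$ converges. Summing (20) then gives $\sum_nD_n<\infty$.

By (19), $\{u_n\}$ and $\{v_n^0\}$ are bounded, and so is $\bar u_n=u_n+\theta_ns_n+\epsilon_n$. The inner iterates are fixed continuous functions of $(\bar u_n,v_n^0)$, so they are bounded too.

(ii) Since $D_n\to0$, both $b_n-\gamma_*s_{n+1}$ and $b_n-\gamma_*s_n$ tend to zero. Therefore $s_{n+1}-s_n\to0$, and Lemma 3 gives $s_n\to0$. It follows that $b_n\to0$ and, by (11), $p_n\to0$. As $R_n\to0$ and $p_n^0=p_{n-1}^K$, we get $p_n^k\to0$ for $k=0,\dots,K$. In particular, $A^T\delta_n^k\to0$.

By the warm start, $z_{nK+k}=M^{1/2}v_n^k$, $0\le k\le K$, defines a single bounded sequence. Its second differences tend to zero, because their squared norms are the terms with $i=1$ in $J_n$. Lemma 3 gives $\|\delta_n^k\|_M\to0$, and then (10) gives $\delta_n^k\to0$.

(iii) Let $(u^\dagger,v^\dagger)$ be the limit of a subsequence of $\{(u_n,v_n^0)\}$. By the proof of (ii), the differences

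$$\bar u_n-u_n=\theta_ns_n+\epsilon_n,\qquad u_n^0-u_n=b_n-p_n^0,\qquad v_n^1-v_n^0$$

tend to zero. Passing to the limit in (7) and (8) with $k=0$ shows that $(u^\dagger,v^\dagger)$ satisfies (5).

We may therefore take $(\hat u,\hat v)=(u^\dagger,v^\dagger)$ in all of the above. Along the subsequence, $x_n$, $b_n$, $\Phi_n$, $w_n^0$, $p_{n-1}$ and $S_{n-1}$ tend to zero, and hence so does $E_n$. By (i), the whole sequence $\{E_n\}$ tends to zero. The conclusion follows from (19). □

**Remark 2.** For $\theta_n\equiv0$, condition (21) is (3), so we recover the convergence of the iterates proved in [6, Theorem 2]. For a monotone sequence $\{\gamma_n\}\subseteq[0,\gamma_*]$, it holds with $\theta_n=\gamma_n$ whatever the iterates are.

The two cases can be combined. Let $\gamma_n^{\rm FISTA}\in[0,1)$ be the parameters of [5], which tend to $1$, and let $\rho_n>0$ be summable. Then the rule

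$$\gamma_n=\min\Big\{\gamma_n^{\rm FISTA},\ \frac{K+1}{3K+1}+\frac{\rho_n}{\|u_n-u_{n-1}\|}\Big\},$$

with $\rho_n/0=\infty$, satisfies (21) with $\theta_n=\min\{\gamma_n^{\rm FISTA},\gamma_*\}$. This is the safeguard of [6, Eq. (36)] with its cap raised by $\gamma_*$.

### 3.2 Convergence rates

We first extend the $O(1/N)$ rate of [6, Theorem 3] to condition (21). The ergodic sequences are the same as there:

$$U_N=\frac1N\sum_{n=1}^Nu_n,\qquad\overline V_N=\frac1{NK}\sum_{n=0}^{N-1}\sum_kv_n^k .$$

**Theorem 2.** *Under the hypotheses of Theorem 1, let $(\hat u,\hat v)$ be a saddle point. There is a constant $C'$ such that, for all $N\ge1$ and all $(z,z')\in\mathbb R^d\times\mathbb R^{d'}$,*

$$\mathcal L(U_N,z')-\mathcal L(z,\overline V_N)\le\frac{C'}N\big(1+\|z-\hat u\|+\|z'-\hat v\|\big).$$

*Proof.* We may assume $z'\in\operatorname{dom}g^*$. By (11), $G_n=\bar u_n-u_{n+1}-p_n$. The convexity inequality $\phi(\bar u_n)-\phi(z)\le\langle G_n,\bar u_n-z\rangle$ therefore becomes

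$$\phi(\bar u_n)-\phi(z)-\langle p_n,z-\hat u\rangle\le Y_n+\|G_n\|^2+\langle u_{n+1}-\bar u_n,z-\hat u\rangle .$$

Averaging the inequalities $\psi(v_n^k)-\psi(z')\le\langle\xi_n^k,v_n^k-z'\rangle$ and using (12) gives

$$\Psi_n-\psi(z')+\alpha\langle Ax_{n+1},z'-\hat v\rangle\le X_n+\tfrac1K\langle v_{n+1}^0-v_n^0,z'-\hat v\rangle_M .$$

Let $\overline U_N=\frac1N\sum_{n=0}^{N-1}\bar u_n$ and $T_N=N(U_N-\overline U_N)$. Sum the two inequalities over $n=0,\dots,N-1$ and apply Jensen's inequality to $\phi$ and $\psi$. Then use the bound $N(\phi(U_N)-\phi(\overline U_N))\le\langle\nabla\phi(U_N),T_N\rangle$ and the identity

$$\alpha\big(\mathcal L(u,v)-\mathcal L(\hat u,\hat v)\big)=\phi(u)-\psi(v)+\alpha\langle A(u-\hat u),v-\hat v\rangle .$$

The result is

$$\begin{aligned}\alpha N\big(\mathcal L(U_N,z')-\mathcal L(z,\overline V_N)\big)\le{}&\sum_{n=0}^\infty\big(X_n+Y_n+\|G_n\|^2\big)+\langle T_N,\nabla\phi(U_N)+z-\hat u\rangle\\&+\tfrac1K\langle v_N^0-v_0^0,z'-\hat v\rangle_M .\end{aligned}$$

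The series converges because $\sum_nD_n$ and $\sum_n\|\epsilon_n\|$ do. The sequences $\{U_N\}$ and $\{v_N^0\}$ are bounded. Finally,

$$T_N=u_N-u_0-\sum_{n=0}^{N-1}\theta_n(u_n-u_{n-1})-\sum_{n=0}^{N-1}\epsilon_n$$

is bounded, by summation by parts, (21) and the boundedness of $\{u_n\}$. □

**Corollary 1.** *If in addition $g$ is finite everywhere, then $F(U_N)-F(\hat u)=O(1/N)$.*

*Proof.* As in [6, Corollary 1], take $z=\hat u$ and $z'\in\partial g(AU_N)$. Then $\mathcal L(U_N,z')=F(U_N)$ and $\mathcal L(\hat u,\overline V_N)\le F(\hat u)$. These subgradients are bounded uniformly in $N$, since $g$ is Lipschitz on bounded sets. □

For $\gamma_n\equiv0$, a linear rate in the following setting is due to Chen and Loris [7, Theorem 3.2].

**Theorem 3.** *Let Assumption 1 and (6) hold, with $f$ $\mu$-strongly convex, $\mu>0$, and $A$ of full row rank. If $\gamma_{n+1}-\gamma_n\to0$ and $\limsup_n\gamma_n\le\gamma_*$, then there is $\varrho\in(0,1)$ such that*

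$$\|u_n-\hat u\|+\|v_n^0-\hat v\|=O(\varrho^n),$$

*where $(\hat u,\hat v)$ is the unique saddle point.*

*Proof.* Take $\theta_n=\min\{\gamma_n,\gamma_*\}$, so that $\theta_{n+1}-\theta_n\to0$ and $\gamma_n-\theta_n\to0$. By (19), $\|\epsilon_{n+1}\|\le o(1)(\sqrt{E_n}+\sqrt{E_{n+1}})$. Setting $\tilde D_n=D_n+\|\epsilon_{n+1}\|^2$, we get from (20)

$$E_{n+1}+\tilde D_n\le E_n+o(1)(E_n+E_{n+1}),$$

and hence $E_{n+1}+\tilde D_n\le(1+o(1))E_n$. Three consecutive steps give

$$E_{n+1}+\Sigma_n\le(1+o(1))E_{n-2},\qquad\Sigma_n:=\tilde D_n+\tilde D_{n-1}+\tilde D_{n-2}.\tag{22}$$

We claim that $E_{n+1}\le C''\Sigma_n$ for a constant $C''>0$ and all $n\ge3$. Call a vector *controlled* if its squared norm is at most a fixed multiple of $\Sigma_n$.

For $j=n-1,n,n+1$, the vector $G_j$ is controlled by the definition of $\tilde D_{j-1}$. Strong convexity gives $\|\bar u_j-\hat u\|\le\|G_j\|/(\alpha\mu)$, so $y_j$ is controlled.

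Now let $j\in\{n-1,n\}$. By the definition of $D_j$, the vectors $b_j-\gamma_*s_{j+1}$, $b_{j+1}-\gamma_*s_{j+1}$ and $r_j^1,\dots,r_j^K$ are controlled. Hence so is

$$s_{j+1}=(y_{j+1}-y_j)-(b_{j+1}-b_j).$$

The same then holds for $b_j$, $b_{j+1}$, $x_{j+1}=y_{j+1}-b_{j+1}$ and $p_j^k=b_j-s_{j+1}+r_j^k$, $k=1,\dots,K$. Since $A^T$ is injective, $w_j^1,\dots,w_j^K$ are controlled. As $w_n^0=w_{n-1}^K$, so are $\delta_n^1,\dots,\delta_n^K$. Together with $\Phi_{n+1}\le Y_{n+1}\le D_n$, this bounds every term of $E_{n+1}$ and proves the claim.

Now (22) yields $(1+1/C'')E_{n+1}\le(1+o(1))E_{n-2}$. Thus $E_n$ decays geometrically, and (19) completes the proof. □

## 4 Counterexamples

Fix $K\ge1$ and $\alpha,\beta>0$. For $0<\sigma<1$ and $0\le\ell\le1/\alpha$, consider the scalar problem

$$f(u)=\frac\ell2u^2,\qquad g^*(v)=\frac\ell2v^2,\qquad A=\sqrt{\sigma/\beta}.\tag{23}$$

For $\ell>0$ we have $g(t)=t^2/(2\ell)$, so $F$ is a strongly convex quadratic. For $\ell=0$, $g$ is the indicator function of $\{0\}$. In both cases Assumption 1 and (6) hold, and the only saddle point is $(0,0)$.

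On this problem, Algorithm 1 is a linear recursion for the state $(u_n,s_n,p_n^0)$, where $p_n^0=\alpha Av_n^0$. When $\ell=0$, the inner loop gives $u_n^k=(1-\sigma)^k(\bar u_n-p_n^0)$. Therefore

$$u_{n+1}=m(\bar u_n-p_n^0),\qquad p_{n+1}^0=\nu p_n^0+(1-\nu)\bar u_n,\qquad\bar u_n=u_n+\gamma_ns_n,\tag{24}$$

where

$$m=\frac1K\sum_k(1-\sigma)^k,\qquad\nu=(1-\sigma)^K,\qquad0<\nu\le m<1 .$$

For all small $\ell\ge0$, $u_{n+1}$ is a fixed linear combination of $\bar u_n$ and $p_n^0$ in which $p_n^0$ has a nonzero coefficient. So, if $\{\gamma_n\}$ is bounded, the state is bounded whenever $\{u_n\}$ is. In the proofs below it is thus enough to show that the state is unbounded.

### 4.1 Parameters above the threshold

**Theorem 4.** *Let $\{\gamma_n\}\subseteq[0,\infty)$ be bounded, with $\liminf_n\gamma_n>\gamma_*$. For every sufficiently small $\sigma>0$ there is $\ell_0>0$ with the following property. If $0\le\ell\le\ell_0$, then Algorithm 1 applied to (23) generates an unbounded sequence $\{u_n\}$ from every starting point $(u_0,v_0^0)$ outside a line through the origin.*

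*Proof.* We follow the area spanned by two solutions, that is, we use the second compound matrix of the recursion (see [14] for this classical device). Consider the solutions starting from $(u_0,p_0^0)=(1,0)$ and $(0,1)$. For scalar quantities $a,b$ evaluated along them, write $[a,b]=a^{(1)}b^{(2)}-a^{(2)}b^{(1)}$. Set

$$\omega_n=\big([u_n,p_n^0],\ [s_n,p_n^0],\ [s_n,u_n]\big)^T,\qquad\omega_0=(1,0,0)^T .$$

First let $\ell=0$. By (24),

$$\begin{aligned}{}[u_{n+1},p_{n+1}^0]&=m[u_n,p_n^0]+m\gamma_n[s_n,p_n^0],\\{}[u_n,p_{n+1}^0]&=\nu[u_n,p_n^0]-(1-\nu)\gamma_n[s_n,u_n],\\{}[s_{n+1},u_{n+1}]&=m[u_n,p_n^0]+m\gamma_n[s_n,u_n].\end{aligned}$$

Hence $\omega_{n+1}=B(\gamma_n)\omega_n$, with

$$B(\gamma)=\begin{pmatrix}m&m\gamma&0\\m-\nu&m\gamma&(1-\nu)\gamma\\m&0&m\gamma\end{pmatrix}.$$

The entries of $B(\gamma)$ are nonnegative and nondecreasing in $\gamma\ge0$. For $\gamma>0$ the matrix is irreducible with positive diagonal, and so it is primitive.

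Choose $\gamma>\gamma_*$ and $n_0$ such that $\gamma_n\ge\gamma$ for $n\ge n_0$. Since $m=1-\frac{K+1}2\sigma+O(\sigma^2)$ and $\nu=1-K\sigma+O(\sigma^2)$,

$$\begin{aligned}\det(I-B(\gamma))&=(1-m)(1-m\gamma)^2-m\gamma(m-\nu)(1-m\gamma)-m^2\gamma^2(1-\nu)\\&=\frac\sigma2\big(K+1-(3K+1)\gamma\big)+O(\sigma^2).\end{aligned}$$

This is negative for all small $\sigma>0$. Fix such a $\sigma$. Then $B(\gamma)$ has a real eigenvalue greater than $1$. By the Perron–Frobenius theorem, all entries of $B(\gamma)^{j_0}$ are at least $2$ for some $j_0$. By monotonicity, the same is true of every product

$$B(\gamma_{n+j_0-1})\cdots B(\gamma_n),\qquad n\ge n_0 .\tag{25}$$

The vector $\omega_{n_0}$ is nonnegative, with first entry at least $m^{n_0}$. So all entries of $\omega_{n_0+j_0}$ are positive.

For $\ell>0$, the vector $\omega_n$ still obeys a linear recursion, whose matrix depends continuously on $(\gamma_n,\ell)$. Because $\{\gamma_n\}$ is bounded, there is $\ell_0>0$ such that, for $\ell\le\ell_0$, all products corresponding to (25) have entries at least $1$, and $\omega_{n_0+j_0}$ still has positive entries. The smallest entry of $\omega_{n_0+jj_0}$, $j\ge1$, is then at least tripled whenever $j$ increases by one.

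One of the two solutions is therefore unbounded. Hence the starting points with bounded orbit form a proper subspace of $\mathbb R^2$. □

**Remark 3.** The example does not depend on a poor choice of steplengths. Adding a second, decoupled quadratic coordinate gives $\alpha L$ and $\beta\|A\|^2$ any prescribed values in $(0,1]$. The function $f$ remains strongly convex, $A$ remains invertible, and the first coordinate still diverges.

Since $\gamma_n^{\rm FISTA}\to1$, the FISTA parameters thus fail on some problem for every $K$ and every such choice of normalized steplengths. This is a rigorous counterpart of the numerical failure reported in [6, Sect. 4.1].

Theorems 1, 3 and 4 together give exact criteria.

**Corollary 2.** *Fix $K,\alpha,\beta$, and call a problem admissible if it satisfies Assumption 1 and (6).*

(i) *Let $\{\gamma_n\}$ be nonnegative, bounded and nondecreasing, for instance constant. Algorithm 1 converges to a saddle point on every admissible problem, from every starting point, if and only if $\sup_n\gamma_n\le\frac{K+1}{3K+1}$.*

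(ii) *Let $\{\gamma_n\}$ be nonnegative and convergent. Algorithm 1 converges on every admissible problem with $f$ strongly convex and $A$ of full row rank, from every starting point, if and only if $\lim_n\gamma_n\le\frac{K+1}{3K+1}$. In that case the convergence is linear.*

### 4.2 Oscillating parameters

The bounded variation hypothesis in (21) cannot simply be deleted. The mechanism in the next result is the classical one of parametric resonance.

**Proposition 1.** *Let $0\le\gamma'<\gamma''<1$. There are a periodic sequence $\{\gamma_n\}$ with values in $\{\gamma',\gamma''\}$ and a number $\sigma\in(0,1)$ such that Algorithm 1, applied to (23) with $\ell=0$ and $(u_0,v_0^0)=(1,0)$, generates an unbounded sequence $\{u_n\}$.*

*Proof.* Let $h=\sqrt{1-\nu}$, which tends to zero with $\sigma$, and note that $0<1-m\le h^2$. Write $p_n^0=hP_n$ and $s_n=h\Delta_n$. For a constant parameter $\gamma\in[0,1)$, recursion (24) becomes

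$$\Delta_{n+1}=\gamma\Delta_n-P_n+O(h),\qquad u_{n+1}=u_n+h\Delta_{n+1},\qquad P_{n+1}=P_n+hu_n+O(h^2).$$

Here $O(h^j)$ denotes a linear form in $(u_n,P_n,\Delta_n)$ whose coefficients are $O(h^j)$. In the variables $\tilde u_n=u_n+\frac{h\gamma}{1-\gamma}\Delta_n$ and $Z_n=\Delta_n+\frac{P_n}{1-\gamma}$, we get

$$\tilde u_{n+1}=\tilde u_n-\frac h{1-\gamma}P_n+O(h^2),\qquad P_{n+1}=P_n+h\tilde u_n+O(h^2),\qquad Z_{n+1}=\gamma Z_n+O(h).$$

Put $\rho=\sqrt{1-\gamma}$ and perform $N_\gamma=\lfloor\pi\rho/(2h)\rfloor$ steps. The maximum norm of $(\tilde u_n,P_n,Z_n)$ grows by a factor of at most $1+O(h)$ per step, so it stays bounded during these steps, uniformly as $h\to0$. Consequently $Z_{N_\gamma}\to0$.

The first two equations are Euler's scheme, with local errors $O(h^2)$, for $\dot u=-P/\rho^2$, $\dot P=u$ over a quarter of its period. Hence, as $h\to0$, the transition map of the $N_\gamma$ steps converges to

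$$(u,P,\Delta)\mapsto(-P/\rho,\ \rho u,\ -u/\rho).$$

Now alternate $N_{\gamma'}$ steps with parameter $\gamma'$ and $N_{\gamma''}$ steps with parameter $\gamma''$. With $\rho'=\sqrt{1-\gamma'}>\rho''=\sqrt{1-\gamma''}$, the map over one period converges to

$$(u,P,\Delta)\mapsto\Big(-\frac{\rho'}{\rho''}u,\ -\frac{\rho''}{\rho'}P,\ \frac P{\rho'\rho''}\Big).$$

This limit has the simple eigenvalue $-\rho'/\rho''<-1$, with left eigenvector $(1,0,0)$. For small $h$, the period map therefore has an eigenvalue of modulus greater than $1$ whose left eigenvector does not annihilate the initial state $(1,0,0)$. The orbit of this state is unbounded. □

## 5 Conclusions

For $\alpha L\le1$ and $\beta\|A\|^2\le1$, the largest constant inertial parameter with which the nested scheme of [6] converges on all problems is $(K+1)/(3K+1)$. Up to and including this value, parameters of bounded variation need no safeguard, and a safeguard has to act only on the excess above it. The threshold decreases with $K$, so in the worst case a longer inner loop tolerates less inertia.

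The threshold concerns the whole problem class, and an individual problem may allow larger parameters. Our ergodic rate has the same order as the one without inertia, and we do not claim acceleration. The admissible inertia for $1/L<\alpha<2/L$, and for the variable metric scheme of [1], is not determined here.
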